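# NODEWISE CONSISTENCY, INFERENCE AND FDR CONTROL FOR THE FULL ISING LIKELIHOOD ON ARBITRARY GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for the penalized full likelihood of an Ising model need more observations than the graph has edges. We remove this requirement at high temperature, on every graph and for couplings of either sign. The main result is a dimension-free inequality that recovers couplings from correlations row by row. It holds when the absolute row sums of the coupling matrix are below $1/2$, and up to any bound below $1$ when the individual couplings are small. The constant $1$ is sharp. Consequently, for $N$ spins and maximum degree $d$, the Elastic-net-penalized likelihood estimates every neighborhood at the optimal rate from order $d^2\log N$ observations, without an incoherence condition. With small couplings or a candidate graph of bounded degree, it also yields confidence intervals with the inverse Fisher variance and false discovery rate (FDR) control. No sparsity of the inverse Fisher information is assumed.

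*Keywords and phrases:* Ising models, maximum likelihood, Dobrushin condition, high-dimensional inference, false discovery rate.

## 1. Introduction

### 1.1. Backgrounds

An Ising model on $N$ binary spins is specified by a symmetric matrix $\theta$ of couplings, whose nonzero entries form its graph. Its normalizing constant is a sum of $2^N$ terms. The pseudo-likelihood [4] avoids this sum by regressing each spin on the others. Markov chain Monte Carlo maximum likelihood estimation (MCMC-MLE) [7] keeps the full likelihood and evaluates it by simulation. In fixed dimension, the reward for this extra work is efficiency.

### 1.2. The High Dimensional Background

Let $n$ be the sample size, $d$ the maximum degree and $s$ the number of edges. For bounded degree and bounded couplings, nodewise methods need only $n\gtrsim\log N$ [20, 24, 13]. The same is true of the exhaustive-search decoders of [22].

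Much less is known for the full likelihood. Miasojedow and Rejchel [18] analyze the Lasso-penalized MCMC-MLE under conditions on $s$. Wei, Lei and Zhang [26], whose work is our starting point, obtain an $\ell_1$ error of order $s\sqrt{\log N/n}$ for the Elastic-net. They construct confidence intervals and FDR procedures when $s=O(1)$ and the relevant rows of the inverse Fisher information are sparse. A connected graph has $s\ge N-1$, so these results do not cover any connected graph with more vertices than observations.

The obstacle is that strong convexity controls only the sum of the squared errors over the whole graph (see, for example, [3]). One needs the map from correlations to couplings to be stable in a local norm. Cocco and Monasson [5] argued for such locality on physical grounds. The closest theorem we know is due to Haah, Kothari and Tang [9]. They prove stability in the maximum norm, including for quantum models, on a *known* graph of bounded degree at temperatures high enough for their cluster expansion. They note that for an unknown graph their method needs couplings of size $1/\mathrm{poly}(N)$.

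Decay of correlations does not settle the question. On a graph of exponential growth, a well-conditioned matrix with summable rows can have an inverse whose rows are not summable.

### 1.3. Motivation and Contribution

Call $\max_i\sum_j|\theta_{ij}|$ the *width* of $\theta$. Width below $1$ is the usual form of Dobrushin's condition [6], under which the Gibbs sampler mixes rapidly. We ask whether the full likelihood is as local as nodewise regression in this regime.

Let $\Sigma,\Sigma'$ be the correlation matrices of two models $\theta,\theta'$. Our main result, Theorem 3.1, is
$$\max_i\sum_j(\theta'_{ij}-\theta_{ij})(\Sigma'_{ij}-\Sigma_{ij})\ \ge\ c\,\max_i\sum_j(\theta'_{ij}-\theta_{ij})^2, \tag{1}$$
where $c$ does not depend on $N$, the degree or the graph. With sums in place of the two maxima, (1) would be strong convexity. We prove it for width below $1/2$, and for any width $\rho<1$ when the couplings are at most a small multiple of $(1-\rho)^6$. It replaces $s$ by $d$ in the oracle inequality, and leads to the inference results of Sections 5 and 6.

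For every $\rho>1$, both (1) and the oracle inequality fail, however small the couplings are (Theorem 4.2). So for degree $d$ and couplings bounded by $\beta$, the threshold is $\beta=(1+o(1))/d$ as $d\to\infty$. To first order, this is also where approximating the normalizing constant becomes NP-hard [23]. We do not settle widths in $[1/2,1)$ with large individual couplings, and we assume zero external field.

The new step is a maximum principle for the Hilbert norms of the rows. The other ingredients are classical:

- the mean-field approximation $\Sigma\approx(I-\theta)^{-1}$ [12];
- tree bounds on cumulants in the spirit of [1], derived here from Weitz's tree [27];
- duplicated spins [15];
- the representation of covariances through a Poisson equation [10];
- the two-projection estimate used for spectral gaps, in the spirit of [14].

Inequalities of the shape (1) are block versions of the P-function property [19].

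### 1.4. Outline

Section 2 fixes notation and Section 3 states the stability theorem. Section 4 gives the oracle inequalities and their failure above width $1$. Sections 5 and 6 treat confidence intervals and FDR control. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. The Ising Model as an Exponential Family

Let $\mathbb S$ be the space of symmetric $N\times N$ matrices with zero diagonal, where $N\ge3$. For $\theta\in\mathbb S$ and $x\in\{-1,1\}^N$, put
$$Y_\theta(x)=\sum_{i<j}\theta_{ij}x_ix_j,\qquad P_\theta(x)=\frac{e^{Y_\theta(x)}}{Z(\theta)},\qquad \Sigma(\theta)=\mathrm E_\theta[xx^T].$$
The derivative of $\Sigma$ in the direction $\delta\in\mathbb S$ is
$$(H_\theta\delta)_{ij}=\mathrm{Cov}_\theta(x_ix_j,Y_\delta).$$

Let $E$ be any set of $p$ candidate edges. When nothing is known about the graph, $E$ is complete. Let $\mathbb S_E\cong\mathbb R^p$ consist of the matrices in $\mathbb S$ supported on $E$. The Fisher information $\mathcal I(\theta)$ is the $p\times p$ covariance matrix of $(x_ix_j)_{ij\in E}$. It is positive definite.

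### 2.2. The Elastic-net-penalized Likelihood

We observe $n$ independent draws from $P_{\theta^*}$, where $\theta^*\in\mathbb S_E$. Let $\bar\Sigma$ be the sample mean of $xx^T$, and define
$$\hat\theta=\arg\min_{\theta\in\mathbb S_E}\Big\{\log Z(\theta)-\sum_{e\in E}\theta_e\bar\Sigma_e+\lambda_1\sum_{e\in E}|\theta_e|+\lambda_2\sum_{e\in E}\theta_e^2\Big\}.$$
This is the estimator that the penalized MCMC-MLE approximates. Remark 5.1 discusses the simulation. Put
$$\xi=\bar\Sigma-\Sigma(\theta^*),\qquad\lambda=10\sqrt{\log N/n},\qquad\Omega=\{\max_{i,j}|\xi_{ij}|\le\lambda/4\}.$$
Hoeffding's inequality gives $P(\Omega^c)\le N^2e^{-n\lambda^2/32}\le1/N$.

### 2.3. More Notations

For a matrix $A$, let $A_i$ be its $i$th row, $|A|$ its entrywise absolute value, and $A^\circ$ the matrix with its diagonal set to zero. Put
$$\|A\|_{(q)}=\max_i\|A_i\|_q .$$
Thus $\|\theta\|_{(1)}$ is the width and $\|\theta\|_{(\infty)}$ is the largest absolute coupling. A symmetric matrix $D$ has norm at most $\|D\|_{(1)}$ on every $\ell_q$, so
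$$\|BAD\|_{(q)}\le\|B\|_{(1)}\|A\|_{(q)}\|D\|_{(1)}. \tag{2}$$

Let $h=\theta x$ and $\partial_kf=\frac12(f|_{x_k=1}-f|_{x_k=-1})$. The conditional mean of $x_k$ given the other spins is $\tanh h_k$. Hence
$$\mathrm E_\theta[(x_k-\tanh h_k)f]=\mathrm E_\theta[\operatorname{sech}^2(h_k)\,\partial_kf]. \tag{3}$$
Given $\rho<1$, we write $g=1/(1-\rho)$.

### 2.4. Two Tools for Correlations

**Lemma 2.1** (Appendix A.1). *If $\|\theta\|_{(1)}\le\rho<1$, then every function $f$ satisfies*
$$\sum_j|\mathrm E_\theta[fx_j]|\le g\sum_k\mathrm E_\theta|\partial_kf|.$$
*In particular, $\|\Sigma(\theta)\|_{(1)}\le g$.*

**Lemma 2.2** (self-avoiding walk tree, [27, 11]). *Fix $\theta\in\mathbb S$ and a vertex $i$. There is a finite rooted tree with node labels $\pi(v)\in\{1,\dots,N\}$ and constants $c_v$ as follows. The root has label $i$, and siblings have distinct labels. For every $\phi\in\mathbb R^N$, the mean of $x_i$ under the law proportional to $P_\theta(x)e^{\phi^Tx}$ is $\tanh R_{\rm root}$, where*
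$$R_v=\phi_{\pi(v)}+c_v+\sum_{w\text{ child of }v}f_{\theta_{\pi(v)\pi(w)}}(R_w),\qquad f_t(R)=\frac12\log\frac{\cosh(R+t)}{\cosh(R-t)}.$$

The constants $c_v$ absorb the pinned leaves of Weitz's construction.

## 3. Row-wise Stability via a Maximum Principle

The first lemma is (1) for Gaussian models with precision matrices $I-\theta$ and $I-\theta'$.

**Lemma 3.1** (Appendix A.2). *Let $\theta,\theta'$ be symmetric with width at most $\rho<1$. Put $S=(I-\theta)^{-1}$ and $S'=(I-\theta')^{-1}$. Every matrix $\delta$ satisfies*
$$\max_i\langle\delta_i,(S\delta S')_i\rangle\ge\frac{1-\rho}8\|\delta\|_{(2)}^2 .$$

The second compares the Ising and Gaussian Hessians in the row norms.

**Lemma 3.2** (Appendix A.4). *Let $\theta,\delta\in\mathbb S$, $\|\theta\|_{(1)}\le\rho<1$, $b=\|\theta\|_{(\infty)}$ and $S=(I-\theta)^{-1}$. There is an absolute constant $C_1$ such that*
$$\|(H_\theta\delta-S\delta S)^\circ\|_{(q)}\le C_1g^5b\,\|\delta\|_{(q)},\qquad q\in\{2,\infty\}.$$
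*In particular, $\|H_\theta\delta\|_{(2)}\le(C_1+1)g^5\|\delta\|_{(2)}$.*

The third is a maximum principle for the Ising model itself, with no Gaussian approximation.

**Lemma 3.3** (Appendix A.5). *Let $\theta,\delta\in\mathbb S$ and $\|\theta\|_{(1)}\le1/2$. There are $a_1,\dots,a_N\ge0$, depending continuously on $\theta$, such that for all $i$,*
$$\langle\delta_i,(H_\theta\delta)_i\rangle\ge4a_i\Big(a_i-2\sum_k|\theta_{ik}|a_k\Big),\qquad\|\delta_i\|_2\le12\Big(a_i+2\sum_k|\theta_{ik}|a_k\Big).$$

Together they give the main theorem.

**Theorem 3.1** (Appendix A.6). *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\theta,\theta'\in\mathbb S$, $\delta=\theta'-\theta$ and $X=\Sigma(\theta')-\Sigma(\theta)$.*

*(a) If the entrywise maximum $|\theta|\vee|\theta'|$ has width at most $\rho<1/2$, then*
$$\max_i\langle\delta_i,X_i\rangle\ge\frac{1-2\rho}{144}\|\delta\|_{(2)}^2 .$$

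*(b) If $\theta$ and $\theta'$ have width at most $\rho<1$ and entries at most $c_0(1-\rho)^6$ in absolute value, then*
$$\max_i\langle\delta_i,X_i\rangle\ge\frac{1-\rho}{16}\|\delta\|_{(2)}^2\qquad\text{and}\qquad\|\delta\|_{(\infty)}\le8\|X\|_{(\infty)}.$$

For the statistical results, put $c_1=c_0/128$.

**Assumption 1.** The true parameter has width at most $\rho$, and either

- (a) $\rho<1/2$, or
- (b) $\rho<1$ and $\|\theta^*\|_{(\infty)}\le c_1(1-\rho)^6$.

From now on, $c$ and $C$ are positive constants depending only on $\rho$, unless stated otherwise. Let $r=(1-2\rho)/4$ in case (a) and $r=c_1(1-\rho)^6$ in case (b). Put
$$\mathcal N=\{\theta\in\mathbb S_E:\|\theta-\theta^*\|_{(1)}<r\}.$$
For $\theta\in\mathcal N$, Theorem 3.1 applies to the pair $(\theta^*,\theta)$, and to $(\theta,\theta+t\delta)$ for small $t$. One replaces $\rho$ by $\rho+r$ in case (a) and by $(1+\rho)/2$ in case (b).

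**Corollary 3.1** (Appendix A.6). *Let Assumption 1 hold and $\theta\in\mathcal N$. If $E$ has maximum degree $\Delta$, every row of $\mathcal I(\theta)^{-1}$ has $\ell_1$-norm at most $C\sqrt\Delta$. If $E$ is complete and case (b) holds, the bound is $8$.*

This corollary takes the place of the sparsity assumption on the inverse information in [26].

## 4. Nodewise Oracle Inequalities and Their Threshold

**Assumption 2.** Each row of $\theta^*$ has at most $d$ nonzero entries, where $d\ge1$. Moreover $n\ge C_0d^2\log N$ for a sufficiently large $C_0=C_0(\rho)$.

**Theorem 4.1** (Appendix B.1). *Let Assumptions 1 and 2 hold and let $E$ be arbitrary. Take $\lambda_1=\lambda$ and $0\le\lambda_2\le\lambda/8$. On $\Omega$, we have $\hat\theta\in\mathcal N$ and*
$$\max_i\|\hat\theta_i-\theta^*_i\|_2\le C\sqrt{\frac{d\log N}n},\qquad\max_i\|\hat\theta_i-\theta^*_i\|_1\le Cd\sqrt{\frac{\log N}n}. \tag{4}$$
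*If $E$ is complete and Assumption 1(b) holds, then also $\max_e|\hat\theta_e-\theta_e^*|\le12\lambda$.*

*If $E$ has maximum degree at most $d$, then on $\Omega$ the unpenalized maximum likelihood estimator exists, lies in $\mathcal N$ and satisfies (4).*

Let $\theta_{\min}$ be the smallest nonzero $|\theta^*_e|$. The maximum degree is at most $1/\theta_{\min}$, which gives the following.

**Corollary 4.1.** *Let $E$ be complete, let Assumption 1(b) hold, and let $n\ge C\theta_{\min}^{-2}\log N$. With the tuning of Theorem 4.1, the set $\{e:|\hat\theta_e|>12\lambda\}$ is the true graph with probability at least $1-1/N$.*

**Remark 4.1.** The order $\theta_{\min}^{-2}\log N$ is necessary for every method [22]. If $\theta^*$ is a star centered at vertex $1$, the products $x_1x_j$ are independent with means $\tanh\theta^*_{1j}$. So the problem contains the estimation of one $d$-sparse mean vector, and (4) matches the usual minimax rates for that problem when $d\le\sqrt N$.

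**Remark 4.2.** For a Gaussian model with precision matrix $I-\theta^*$ and $\|\theta^*\|_{(1)}\le\rho<1$, Lemma 3.1 can replace Theorem 3.1 in Appendix B.1. This gives (4) for the graphical Lasso with all entries penalized at level $C\sqrt{\log N/n}$, without the incoherence condition of [21].

The next theorem shows that the width bound in case (b) cannot be raised.

**Theorem 4.2** (Appendix B.2). *Fix $\rho>1$ and $b>0$. Let $\Theta$ be the set of models with width at most $\rho$ and entries at most $b$ in absolute value. There are $c,C>0$, depending on $\rho$ and $b$, such that for infinitely many $N$ one can find $E$ of maximum degree at most $C$ and $\theta^*\in\Theta\cap\mathbb S_E$ with the following properties.*

*(i) For some $\theta'\in\Theta\cap\mathbb S_E$, the differences $\delta=\theta'-\theta^*$ and $X=\Sigma(\theta')-\Sigma(\theta^*)$ satisfy*
$$\|\delta\|_{(2)}\ge c,\qquad\max_i\langle\delta_i,X_i\rangle\le C/N.$$

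*(ii) There is $e_0\in E$ with $\theta^*_{e_0}=0$ such that, whenever $C\log N\le n\le N$, the penalized estimator of Theorem 4.1 satisfies $\hat\theta_{e_0}\ge c$ on $\Omega$.*

## 5. Confidence Intervals via the One-step Estimator

**Assumption 3.** Either $E$ is complete and Assumption 1(b) holds, or $E$ has maximum degree at most a constant $\Delta$. In the second case, constants may depend on $\Delta$.

Let $\hat\theta$ be an estimator from Theorem 4.1. As in [26], we correct it by one Newton step. Corollary 3.1 lets us use the inverse information without regularizing it:
$$\tilde\theta=\hat\theta+\mathcal I(\hat\theta)^{-1}\big(\bar\Sigma-\Sigma(\hat\theta)\big)_E,\qquad\hat\sigma_e^2=(\mathcal I(\hat\theta)^{-1})_{ee}.$$
For the unpenalized estimator, $\tilde\theta=\hat\theta$. When that estimator does not exist, it may be defined arbitrarily.

**Lemma 5.1** (Appendix C.1). *If $\theta,\theta'\in\mathbb S$ have width at most $\rho<1$, then for all $B\in\mathbb S$,*
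$$\|(H_{\theta'}-H_\theta)B\|_{(\infty)}\le C\|\theta'-\theta\|_{(1)}\|B\|_{(\infty)}.$$

**Theorem 5.1** (Appendix C.2). *Under Assumptions 1–3, on $\Omega$,*
$$\max_e\big|\tilde\theta_e-\theta^*_e-(\mathcal I(\theta^*)^{-1}\xi_E)_e\big|\le C\,\frac{d\log N}n .$$
*With $\Phi$ the standard normal distribution function,*
$$\max_e\sup_t\Big|P\Big(\frac{\sqrt n(\tilde\theta_e-\theta^*_e)}{\hat\sigma_e}\le t\Big)-\Phi(t)\Big|\le C\frac{d\log N}{\sqrt n}+\frac1N .$$

Suppose $N\to\infty$ and $d\log N=o(\sqrt n)$. Then the intervals
$$\tilde\theta_e\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma_e/\sqrt n$$
have coverage tending to $1-\alpha$, uniformly in $e$. Their variance is that of the classical maximum likelihood theory, although $s$ may exceed every power of $n$.

**Remark 5.1.** The theorems concern the exact minimizer, and they tolerate numerical errors of size $(Nn)^{-C}$. On $\Omega$, the minimizer lies in the convex set of models of width at most $(1+\rho)/2$. There the Gibbs sampler mixes in $O(N\log N)$ updates. Standard projected stochastic gradient methods therefore reach this accuracy in polynomial time. They draw fresh samples as the parameter moves. We make no claim about importance sampling from a single fixed reference distribution.

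## 6. False Discovery Rate Control via e-values

We test $\theta^*_e=0$ for all $e\in E$ with the e-BH procedure of Wang and Ramdas [25].

**Algorithm 1** (FDR control at level $\alpha$).

1. With $\tau=\sqrt{\log N}$, compute $\mathcal E_e=e^{-\tau^2/2}\cosh(\tau\sqrt n\,\tilde\theta_e/\hat\sigma_e)$.
2. Find the largest $k$ for which the $k$th largest value is at least $p/(\alpha k)$. Take $k=0$ if there is none.
3. Select the edges with the $k$ largest values.

**Theorem 6.1** (Appendix D). *Let Assumptions 1–3 hold and $1/N\le\alpha<1$. Algorithm 1 satisfies*
$$\mathrm{FDR}\le\alpha\exp\Big(\frac{Cd\log^{3/2}N}{\sqrt n}\Big)+\frac1N .$$
*On $\Omega$, it selects every edge with $|\theta^*_e|\ge C\sqrt{\log N/n}$.*

The validity of the e-values is proved here, whereas Assumption 9 of [26] postulates the corresponding property.

## Appendix A: Proofs of Theorem and Lemmas in Sections 2 and 3

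### A.1. Proof of Lemma 2.1

Choose signs $\epsilon_j$ so that the left side equals $\mathrm E[f\ell]$, where $\ell=\sum_j\epsilon_jx_j$. Let $P_t$ be the semigroup that resamples each spin at rate one.

Couple two copies optimally at each update. If they currently disagree on a set $D$, an update at $j$ leaves a disagreement there with probability at most $\sum_{k\in D}|\theta_{jk}|$. So $\mathrm E|D|$ decays at rate at least $1-\rho$, and $|\partial_kP_t\ell|\le e^{-(1-\rho)t}$.

Hence $u=\int_0^\infty P_t\ell\,dt$ satisfies $|\partial_ku|\le g$ and $\ell=\sum_k(x_k-\tanh h_k)\partial_ku$. By (3),
$$\mathrm E[f\ell]=\sum_k\mathrm E[\operatorname{sech}^2(h_k)\,\partial_kf\,\partial_ku]\le g\sum_k\mathrm E|\partial_kf|.$$
Taking $f=x_i$ gives the last claim. $\square$

### A.2. Proof of Lemma 3.1

Equip row vectors with the inner product $\langle v,w\rangle'=vS'w^T$. Put $U=S\delta$, so that $\delta_i=U_i-\sum_k\theta_{ik}U_k$. Choose $i$ maximizing $\|U_i\|'$, and call the maximum $a$. Then
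$$\langle\delta_i,(S\delta S')_i\rangle=\langle\delta_i,U_i\rangle'=a^2-\sum_k\theta_{ik}\langle U_k,U_i\rangle'\ge(1-\rho)a^2 .$$
Every row satisfies $\|\delta_k\|'\le2a$. Since $S'\succeq I/2$, we get $\|\delta\|_{(2)}^2\le8a^2$. $\square$

### A.3. A Technical Lemma

Let $\|\theta\|_{(1)}\le\rho<1$ and put $G=(I-|\theta|)^{-1}$. This matrix is symmetric, dominates $I$ entrywise, and has $\|G\|_{(1)}\le g$.

For a list $J$ of $m$ vertices, define $B_u(J)$ recursively. For $m=1$, let $B_u(j)=G_{uj}$. For $m\ge2$, let
$$B_u(J)=\sum_vG_{uv}\,\Pi_v(J),\qquad\Pi_v(J)=\sum_{\mathcal P}\prod_{L\in\mathcal P}B_v(L),$$
where $\mathcal P$ runs over the partitions of the positions of $J$ into at least two blocks.

**Lemma A.1.** *The joint cumulant of $x_i$ and $(x_j)_{j\in J}$ satisfies $|\kappa_{iJ}|\le C_mB_i(J)$, where $C_m$ depends only on $m$. In particular,*
$$\max_i\sum_J|\kappa_{iJ}|\le C(m,\rho). \tag{5}$$

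*Proof.* Write $D_J$ for the mixed derivative in $(\phi_j)_{j\in J}$. By Lemma 2.2, $\kappa_{iJ}=D_J\tanh R_{\rm root}$ at $\phi=0$. Since
$$f_t'(R)=\tfrac12[\tanh(R+t)-\tanh(R-t)],$$
we have $|f_t'|\le|t|$ and $|f_t^{(k)}|\le C_k|t|$.

We show by induction on $m$ that $|D_JR_v|\le C_mB_{\pi(v)}(J)$. For $m=1$,
$$|D_jR_v|\le\mathbf 1\{\pi(v)=j\}+\sum_{w}|\theta_{\pi(v)\pi(w)}|\,|D_jR_w|.$$
Iterate down the tree. Distinct descending paths have distinct label sequences, so the resulting sum is at most $G_{\pi(v)j}$.

For $m\ge2$, the chain rule and the induction hypothesis give
$$|D_JR_v|\le\sum_w|\theta_{\pi(v)\pi(w)}|\big(|D_JR_w|+C_m\Pi_{\pi(w)}(J)\big).$$
The same iteration bounds this by $C_mB_{\pi(v)}(J)$.

Applying the chain rule to $\tanh R_{\rm root}$, and using $\Pi_i\le B_i$ when $m\ge2$, proves the first claim. Summing the recursion for $B$ over $J$ proves (5). $\square$

### A.4. Proof of Lemma 3.2

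Constants in this proof are absolute. Write $\Sigma=\Sigma(\theta)$. Odd moments vanish, so
$$(H_\theta\delta)_{ij}=(\Sigma\delta\Sigma)_{ij}+\frac12\sum_{k,l}\kappa_{ijkl}\delta_{kl}. \tag{6}$$

*The first term.* We have $\|\theta\|_{(2)}^2\le b$, so Lemma 2.1 gives $\mathrm Eh_i^2\le gb$. Put $\gamma(t)=\tanh t-t$ and $W=(I-\theta)\Sigma-I$. Then
$$W_{ii}=-\mathrm E[h_i\tanh h_i],\qquad W_{ij}=\mathrm E[\gamma(h_i)x_j]\quad(j\ne i).$$
Since $|\gamma'(t)|\le t^2$,
$$\mathrm E|\partial_k\gamma(h_i)|\le|\theta_{ik}|\,\mathrm E(|h_i|+2b)^2\le10gb\,|\theta_{ik}|.$$
Lemma 2.1 now gives $\|W\|_{(1)}\le11g^2b$. Hence $\|\Sigma-S\|_{(1)}=\|SW\|_{(1)}\le11g^3b$. By (2),
$$\|\Sigma\delta\Sigma-S\delta S\|_{(q)}\le22g^4b\,\|\delta\|_{(q)}.$$

*The second term.* Lemma A.1 with $m=3$ gives
$$|\kappa_{ijkl}|\le C\sum_{u,v}G_{iu}G_{uv}\big(G_{uj}G_{vk}G_{vl}+G_{uk}G_{vj}G_{vl}+G_{ul}G_{vj}G_{vk}\big).$$
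Here the partition into three singletons is absorbed by the terms with $v=u$.

Put $M=G|\delta|G$, $\bar M=\max_vM_{vv}$ and $K=G-I=|\theta|G$. The entries of $K$ are at most $gb$. Splitting $G_{uv}=\mathbf 1\{u=v\}+K_{uv}$ in the last two products, we obtain
$$\sum_{k,l}|\kappa_{ijkl}\delta_{kl}|\le C\big[g\bar M\,(G^2)_{ij}+gb\,(GMG)_{ij}\big]. \tag{7}$$
By (2), $gb\|GMG\|_{(q)}\le g^5b\|\delta\|_{(q)}$. Also $G^2-I=|\theta|G(G+I)$, so $\|(G^2)^\circ\|_{(q)}\le2g^2\|\theta\|_{(q)}$. It remains to show that
$$\bar M\,\|\theta\|_{(q)}\le2g^2b\,\|\delta\|_{(q)}. \tag{8}$$

For $q=\infty$, this follows from $\bar M\le g^2\|\delta\|_{(\infty)}$. For $q=2$, write $M=|\delta|+K|\delta|+G|\delta|K$. The first summand has zero diagonal, so by Cauchy–Schwarz,
$$\bar M\le(1+g)\|\delta\|_{(2)}\|K\|_{(2)}\le2g^2\sqrt b\,\|\delta\|_{(2)}.$$
This proves (8), and with it the first assertion. The second follows because $H_\theta\delta$ has zero diagonal and $b\le1$. $\square$

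### A.5. Proof of Lemma 3.3

*Duplication.* Let $x,x'$ be independent draws from $P_\theta$. Put $z=(x+x')/2$, $y=(x-x')/2$ and $D=\{i:z_i=0\}$. The joint weight is $\exp(2Y_\theta(z)+2Y_\theta(y))$. So, given $z$, the vector $y$ vanishes off $D$ and is an Ising model on $D$ with couplings $2\theta$.

Put $F_i=y_i(\delta z)_i$ and $F=\sum_iF_i=y^T\delta z$. Then
$$Y_\delta(x)-Y_\delta(x')=2F,\qquad x_i(\delta x)_i-x_i'(\delta x')_i=2F_i+2z_i(\delta y)_i.$$
The symmetry $x'\mapsto-x'$ exchanges $y$ and $z$ and fixes $F$. Therefore
$$\langle\delta_i,(H_\theta\delta)_i\rangle=\mathrm{Cov}\big(x_i(\delta x)_i,Y_\delta\big)=4\,\mathrm E[F_iF]. \tag{9}$$

*The Poisson equation.* Norms of functions below are in $L^2$ of the joint law. Define the orthogonal projections
$$Q_kf=f-\mathrm E[f\mid z,y_{-k}].$$
The kernel of $\sum_kQ_k$ consists of the functions of $z$, and $\mathrm E[F\mid z]=0$. Hence there is a unique $U$ with $\sum_kQ_kU=F$ and $\mathrm E[U\mid z]=0$. Set $a_k=\|Q_kU\|$, which is continuous in $\theta$.

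Since $Q_kF_i=0$ for $k\ne i$, we have $\sum_kQ_kF_i=Q_iF_i=Q_iF$. Thus
$$\mathrm E[F_iF]=\mathrm E[(Q_iF)U]=\mathrm E[F\,Q_iU]=a_i^2+\sum_{k\ne i}\mathrm E[Q_kU\,Q_iU]. \tag{10}$$

*Two projections.* We claim that for $k\ne i$,
$$\mathrm E[Q_kU\,Q_iU]\ge-2|\theta_{ik}|a_ia_k. \tag{11}$$
Condition on $z$ and on all coordinates of $y$ except $i$ and $k$. If $i$ or $k$ lies outside $D$, the product vanishes.

Otherwise, the conditional $L^2$ space is the orthogonal sum of three subspaces: the constants, the plane spanned by the centered $y_i$ and $y_k$, and a line. Both projections vanish on the constants and equal the identity on the line. On the plane, they project onto two lines whose angle has cosine $|\mathrm{corr}(y_i,y_k)|$.

The squared correlation is the product of the two regression slopes. Each slope has the form $\frac12[\tanh(t+2\theta_{ik})-\tanh(t-2\theta_{ik})]$, so the cosine is at most $2|\theta_{ik}|$. This proves (11) conditionally, and Cauchy–Schwarz removes the conditioning. Now (9)–(11) give the first inequality of the lemma.

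*A lower bound on the $a_k$.* Let
$$\chi=Q_iF=\mathbf 1\{i\in D\}\,(\delta z)_i\,\big(y_i-\tanh(2\theta y)_i\big).$$
Since $|(2\theta y)_i|\le1$ and $\operatorname{sech}^2(1)>1/3$, we have $\|\chi\|^2\ge\|F_i\|^2/3$. Also $\|Q_i\chi\|\le\|F_i\|$.

For $k\ne i$, flipping $y_k$ changes $\chi$ by at most $4|\theta_{ik}F_i|$. Hence $\|Q_k\chi\|\le2|\theta_{ik}|\|F_i\|$, and
$$\tfrac13\|F_i\|^2\le\mathrm E[\chi F]=\sum_k\mathrm E[Q_k\chi\,Q_kU]\le\|F_i\|\Big(a_i+2\sum_k|\theta_{ik}|a_k\Big).$$

It remains to show that $\|F_i\|\ge\|\delta_i\|_2/4$. Write $f=(\delta x)_i$ and use $y_i^2=(1-x_ix_i')/2$ to get
$$4\|F_i\|^2=\mathrm Ef^2-(\mathrm E[x_if])^2=\min_t\mathrm E(f-tx_i)^2\ge\lambda_{\min}(\Sigma)\|\delta_i\|_2^2.$$
The last step uses $\delta_{ii}=0$.

For a unit vector $v$, put $V=\sum_kv_k(x_k-\tanh h_k)$. By (3),
$$\mathrm E[V\,v^Tx]\ge\operatorname{sech}^2(1/2)\ge\tfrac34,\qquad\mathrm EV^2\le1+|v|^T|\theta||v|\le\tfrac32.$$
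Cauchy–Schwarz gives $v^T\Sigma v\ge3/8$. So $\|F_i\|^2\ge\frac3{32}\|\delta_i\|_2^2$, which suffices. $\square$

### A.6. Proofs of Theorem 3.1 and Corollary 3.1

Put $\theta_t=\theta+t\delta$, so that $X=\int_0^1H_{\theta_t}\delta\,dt$.

(a) Let $a_k(t)$ be given by Lemma 3.3 at $\theta_t$. Put $A_k^2=\int_0^1a_k(t)^2dt$ and $A=\max_kA_k$. We have $|\theta_t|\le|\theta|\vee|\theta'|$ entrywise. Integrate both inequalities of the lemma and apply Cauchy–Schwarz.

At an index $i$ with $A_i=A$, the first gives $\langle\delta_i,X_i\rangle\ge4(1-2\rho)A^2$. The second gives $\|\delta\|_{(2)}\le24A$. This proves (a).

(b) Let $b=c_0(1-\rho)^6$, and let $S,S'$ be as in Lemma 3.1. The hypotheses hold along the whole segment. The matrices $S_t=(I-\theta_t)^{-1}$ satisfy
$$\int_0^1S_t\delta S_t\,dt=S'-S=S\delta S'.$$
So Lemma 3.2 gives
$$X=(S\delta S')^\circ+R,\qquad\|R\|_{(q)}\le C_1c_0(1-\rho)\|\delta\|_{(q)},\quad q\in\{2,\infty\}.$$
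The diagonal does not enter $\langle\delta_i,X_i\rangle$. Lemma 3.1 therefore proves the first inequality when $C_1c_0\le1/16$.

Let $\Lambda$ be the diagonal part of $S\delta S'$. Its entries are at most $g^2\|\delta\|_{(\infty)}$ in absolute value, and
$$\delta=(I-\theta)(X-R+\Lambda)(I-\theta').$$
The off-diagonal entries of $(I-\theta)\Lambda(I-\theta')$ are bounded by $3bg^2\|\delta\|_{(\infty)}$. Therefore
$$\|\delta\|_{(\infty)}\le4\|X\|_{(\infty)}+(4C_1+3)c_0\|\delta\|_{(\infty)}.$$
Requiring also $(4C_1+3)c_0\le1/2$ proves (b).

For the corollary, take $\delta\in\mathbb S_E$, apply the theorem to $(\theta,\theta+t\delta)$, and let $t\to0$. If $E$ has maximum degree $\Delta$, then
$$c\|\delta\|_{(2)}^2\le\max_i\langle\delta_i,(H_\theta\delta)_i\rangle\le\sqrt\Delta\,\|\delta\|_{(2)}\,\|\mathcal I(\theta)\delta\|_\infty.$$
If $E$ is complete and case (b) holds, then $\|\delta\|_{(\infty)}\le8\|\mathcal I(\theta)\delta\|_\infty$. These are the claimed bounds on the $\ell_\infty$ operator norm of $\mathcal I(\theta)^{-1}$. $\square$

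## Appendix B: Proofs of Theorems in Section 4

### B.1. Proof of Theorem 4.1

Work on $\Omega$. The function $\mathcal L(\theta)=\log Z(\theta)-\sum_e\theta_e\Sigma(\theta^*)_e$ is strictly convex on $\mathbb S_E$ and is minimized at $\theta^*$, so it is coercive. For $t\in[0,1]$, let $\theta(t)$ minimize
$$\mathcal L(\theta)+t\sum_e\big(\lambda|\theta_e|+\lambda_2\theta_e^2-\xi_e\theta_e\big).$$
The added term is convex and nonnegative. So $\theta(t)$ exists, is unique and is continuous in $t$. Moreover $\theta(0)=\theta^*$ and $\theta(1)=\hat\theta$.

Suppose $t>0$ and $\theta(t)\in\mathcal N$. Put $\delta=\theta(t)-\theta^*$ and $X=\Sigma(\theta(t))-\Sigma(\theta^*)$. Since $|\theta_e(t)|\le1$, the optimality conditions give
$$|X_e+t\lambda\zeta_e|\le t\lambda/2,\qquad e\in E, \tag{12}$$
where $\zeta_e$ is a subgradient of the absolute value at $\theta_e(t)$.

Let $T_i$ be the support of $\theta_i^*$. On candidate edges $ij$ with $j\notin T_i$, we have $\zeta_{ij}\delta_{ij}=|\delta_{ij}|$. So for each row separately,
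$$\langle\delta_i,X_i\rangle\le\tfrac32t\lambda\|\delta_{i,T_i}\|_1-\tfrac12t\lambda\|\delta_{i,T_i^c}\|_1\le2t\lambda\sqrt d\,\|\delta\|_{(2)}-\tfrac12t\lambda\|\delta_i\|_1. \tag{13}$$
Take the maximum over $i$ and apply Theorem 3.1. This gives $\|\delta\|_{(2)}\le Ct\lambda\sqrt d$.

By the last assertion of Lemma 3.2, every row also satisfies $\langle\delta_i,X_i\rangle\ge-C\|\delta\|_{(2)}^2$. Substituting in (13) gives $\|\delta\|_{(1)}\le Ct\lambda d$.

For $C_0$ large, this is less than $r/2$. By continuity, $\theta(t)$ never leaves $\mathcal N$, and $t=1$ gives (4). When $E$ is complete, (12) gives $\|X\|_{(\infty)}\le3\lambda/2$, and Theorem 3.1(b) gives the bound $12\lambda$.

Now take zero penalty and $E$ of maximum degree at most $d$. The mean map of a finite minimal exponential family is a diffeomorphism onto the interior of its mean polytope. So for $t<1$ there is a continuous solution $\theta(t)$ of $X_E=t\xi_E$.

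While $\theta(t)\in\mathcal N$, Theorem 3.1 gives $\|\delta\|_{(2)}\le C\lambda\sqrt d$. Hence $\|\delta\|_{(1)}\le C\lambda d<r/2$. These bounds therefore hold for all $t<1$, and a limit point as $t\to1$ solves the likelihood equations. $\square$

### B.2. Proof of Theorem 4.2

*An ordered ferromagnet.* Fix $\rho'\in(1,\rho)$. Take $\Delta$ so large that $\beta=\rho'/\Delta$ satisfies $\beta\le b$ and $(\Delta-1)\tanh\beta>1$. By [17], we may choose $\Delta$ so that there is a sequence of $\Delta$-regular expanders $\Gamma$, on $L\to\infty$ vertices, with girth tending to infinity. We use two published facts.

- On such graphs, bond percolation with a fixed parameter above $1/(\Delta-1)$ has a component of linear size with probability tending to one [2].
- For the Ising model with all couplings $\beta$, the correlation $\Sigma^\Gamma_{uv}$ is at least the probability that $u$ and $v$ are connected in percolation with parameter $\tanh\beta$ [8, Theorems 1.16 and 3.21].

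Thus $\sum_{u,v}\Sigma^\Gamma_{uv}\ge cL^2$. So some vertex $o$ satisfies $\sum_v(\Sigma^\Gamma_{ov})^2\ge c_2L$ for a constant $c_2>0$.

*The model.* Let $\epsilon=\min\{b,\rho-\rho',1\}$. Define $\eta>0$ by $\tanh^2\eta=\tanh(\epsilon/L)$, so that $\eta\le2/\sqrt L$ for large $L$.

Take two copies $\Gamma,\Gamma'$ with couplings $\beta$. For each vertex $v$, add a new spin joined to $v$ and to its copy $v'$ by two *bridge edges* of coupling $\eta$. This defines $\theta^*$, with $N=3L$. It lies in $\Theta$ for large $L$. Let $E$ consist of its edges and the null edge $e_0=\{o,o'\}$.

Let $\mathrm E_0$ denote expectation under the two independent copies. Put $w_v=x_vx_{v'}$ and $W=(\epsilon/L)\sum_vw_v$. Summing out the new spins multiplies the weight by a constant times $e^W$. The symmetry that flips $\Gamma'$ shows that
$$\mu:=\Sigma(\theta^*)_{e_0}=\frac{\mathrm E_0[w_o\sinh W]}{\mathrm E_0\cosh W}.$$
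Every joint moment of the $w_v$ under $\mathrm E_0$ is a square, and $|W|\le\epsilon\le1$. Hence
$$\frac{c_2\epsilon}2\le\frac{\mathrm E_0[w_oW]}{\cosh1}\le\mu\le\tanh\epsilon.$$
Conditioning on the neighbors of a new spin gives $|\Sigma(\theta^*)_e|\le2\eta$ on each bridge edge.

*(i)* Obtain $\theta'$ from $\theta^*$ by setting the bridge couplings to zero and $\theta'_{e_0}=\operatorname{artanh}\mu\le\epsilon$. Then $\theta'\in\Theta$ and $\|\delta\|_{(2)}\ge\mu$.

Under $\theta'$, the edge $e_0$ is the only link between the two copies, so $X_{e_0}=0$. On bridge edges, $|\delta_eX_e|\le2\eta^2$. On all other pairs, $\delta_e=0$. Hence $\langle\delta_i,X_i\rangle\le4\eta^2\le48/N$ for every $i$.

*(ii)* Minimize the penalized likelihood with the bridge couplings fixed at zero. The fitted bridge correlations then vanish. On $\Omega$, the gradient in each bridge coordinate is therefore at most $2\eta+\lambda/4$ in absolute value. This is at most $\lambda$ when $n\le N$. So the restricted minimizer satisfies all the optimality conditions and equals $\hat\theta$.

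Again $e_0$ is the only link between the copies, and its optimality condition gives
$$\tanh\hat\theta_{e_0}+2\lambda_2\hat\theta_{e_0}\ge\mu-5\lambda/4 .$$
If $n\ge C\log N$, then $\lambda\le\mu/4$, and so $\hat\theta_{e_0}\ge\mu/2$. $\square$

## Appendix C: Proofs of Theorem and Lemma in Section 5

### C.1. Proof of Lemma 5.1

Put $A=\theta'-\theta$. Along the segment, the derivative of $(HB)_{ij}$ is
$$\frac14\sum_{k,l,u,v}A_{kl}B_{uv}\,\kappa(x_ix_j,\,x_kx_l,\,x_ux_v).$$
By the formula for cumulants of products [16], this third cumulant is a sum of products of spin cumulants. The sum is over the partitions of the six positions that connect the three pairs. Blocks of odd size contribute zero. Call a block *anchored* if it contains the position of $i$ or of $j$.

If all blocks are anchored, (5) bounds the contribution by $C\|A\|_{(\infty)}\|B\|_{(\infty)}$.

Otherwise, connectedness prevents the union of the unanchored blocks from being $\{k,l\}$, $\{u,v\}$ or $\{k,l,u,v\}$. So it is a single mixed pair, say $\{k,u\}$. Bound $|B_{uv}|$ by $\|B\|_{(\infty)}$ and use
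$$\sum_{k,u}|A_{kl}\Sigma_{ku}|\le g\|A\|_{(1)}.$$
The remaining indices $l$ and $v$ lie in anchored blocks. By (5), the contribution is at most $C\|A\|_{(1)}\|B\|_{(\infty)}$. Integrating along the segment completes the proof. $\square$

### C.2. Proof of Theorem 5.1

Work on $\Omega$ and put $\delta=\hat\theta-\theta^*$. Theorem 4.1 and Assumption 3 give
$$\|\delta\|_{(1)}\le Cd\lambda,\qquad\|\delta\|_{(\infty)}\le C\lambda.$$
In the bounded-degree case, the second bound follows from (4) with $\min(d,\Delta)$ in place of $d$.

Write $\mathcal I^*=\mathcal I(\theta^*)$, $\hat{\mathcal I}=\mathcal I(\hat\theta)$ and $\bar{\mathcal I}=\int_0^1\mathcal I(\theta^*+t\delta)\,dt$. Then
$$\tilde\theta-\theta^*-\mathcal I^{*-1}\xi_E=\hat{\mathcal I}^{-1}(\mathcal I^*-\hat{\mathcal I})\mathcal I^{*-1}\xi_E+\hat{\mathcal I}^{-1}(\hat{\mathcal I}-\bar{\mathcal I})\delta.$$
In the $\ell_\infty$ operator norm, the inverses are bounded by Corollary 3.1. The two differences are at most $Cd\lambda$ by Lemma 5.1. So every entry on the right is bounded by $Cd\lambda^2$, which is the first claim.

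Put $\sigma_e^2=(\mathcal I^{*-1})_{ee}$. The same bounds give $|\hat\sigma_e^2-\sigma_e^2|\le Cd\lambda$. Both variances lie in $[1,C]$, because $(\mathcal I^{-1})_{ee}\ge1/\mathcal I_{ee}\ge1$. Define
$$Z_e=\sqrt n\,(\mathcal I^{*-1}\xi_E)_e/\sigma_e.$$
On $\Omega$ we have $|Z_e|\le C\sqrt{\log N}$. Therefore
$$\Big|\frac{\sqrt n(\tilde\theta_e-\theta^*_e)}{\hat\sigma_e}-Z_e\Big|\le C\frac{d\log N}{\sqrt n}\quad\text{on }\Omega. \tag{14}$$

Finally, $\sqrt nZ_e$ is a sum of $n$ independent, identically distributed variables with mean zero and variance one. They are bounded by $C$, by Corollary 3.1. The Berry–Esseen theorem, (14) and $P(\Omega^c)\le1/N$ give the second claim. $\square$

## Appendix D: Proof of Theorem 6.1

The summands of $\sqrt nZ_e$ are bounded and $\tau\le\sqrt n$. A Taylor expansion gives
$$\log\mathrm E\,e^{\pm\tau Z_e}\le\tau^2/2+C\tau^3/\sqrt n.$$
For a null edge, (14) and $\cosh(u+v)\le e^{|v|}\cosh u$ then give
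$$\mathrm E[\mathcal E_e\mathbf 1_\Omega]\le\exp\big(Cd\log^{3/2}N/\sqrt n\big).$$

If the algorithm selects $k\ge1$ edges, each of them has $1/k\le\alpha\mathcal E_e/p$. So the false discovery proportion is at most
$$\mathbf 1_{\Omega^c}+\frac\alpha p\sum_{e:\,\theta^*_e=0}\mathcal E_e\mathbf 1_\Omega.$$
Taking expectations proves the FDR bound.

On $\Omega$, we have $|\tilde\theta_e-\theta^*_e|\le C\lambda$ and $\hat\sigma_e\le C$. If $|\theta^*_e|$ exceeds a sufficiently large multiple of $\lambda$, then $\sqrt n|\tilde\theta_e|/\hat\sigma_e\ge4\tau$. Hence
$$\mathcal E_e\ge\tfrac12N^{7/2}\ge p/\alpha,$$
and the edge is selected. $\square$
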